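# The Size of the Covariance Mesh in Point-Based Value Iteration: A 4/3 Law and a Volume Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point-based value iteration for Kalman filter sensor selection stores one value for each $n\times n$ positive semidefinite integer matrix of trace at most $\gamma$. We ask how the number $N_n(\gamma)$ of these matrices grows when $n$ and $\gamma$ both vary. We determine $\log N_n(\gamma)$ up to absolute constant factors for all $n\ge2$ and $\gamma\ge1$. For $\gamma\le n^{3/2}$, its order is $\gamma\log n+\gamma^{4/3}$. For $\log^3n\ll\gamma\ll n^{3/2}$, almost every mesh point has all but any fixed fraction of the trace budget on $O(\gamma^{2/3})$ coordinates. We also prove an asymptotic formula for $N_n(\gamma)$ itself as $n\to\infty$, uniformly for $\gamma\ge0.98\gamma^*$, where $\gamma^*\sim\pi^{-1}n^{3/2}\sqrt{\log n}$. In this range, $\gamma^*$ is the sharp threshold for the count to agree with the volume, corrected for the integrality of the trace.

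## I. Introduction

We study the number of states in the value iteration that Hibbard, Tuggle and Tanaka [1] proposed for sensor selection. After rescaling, its states are the positive semidefinite integer matrices of bounded trace, so their number governs both memory and the cost of a sweep. In [1] this number is found by enumeration for $n\le4$ and observed to grow quickly. For fixed $n$, it is asymptotic to a volume. However, the usual comparison with unit cubes justifies this only for $\gamma\gg n^4$, while the quantizer of [1] operates at the scale $\gamma\asymp n^2$.

Work on integer points of the semidefinite cone has mostly concerned their structure, such as how they are generated [2] and how small their trace can be [3]. The closest counting result we know is due to Alon and Klartag [4]. Their bounds on sketches of inner products imply that at most $\exp(O(nk^2\log n))$ integer Gram matrices have *every* diagonal entry at most $k\le n^{0.48}$. A trace bound also allows very uneven diagonals, and we show that these dominate when $\log^3n\ll\gamma\ll n^{3/2}$.

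Other works compare lattice point counts with volumes in growing dimension, for balls [5], polytopes [6] and ellipsoids [7]. For our set, each new row must lie in an ellipsoid that depends on the earlier rows and may be degenerate. We know of no earlier asymptotic formula for it in growing dimension beyond the comparison with cubes.

We develop two counting arguments. The first applies Gaussian weights, as Mazo and Odlyzko [5] did for balls, to the columns produced by symmetric elimination. It gives the order of $\log N_n(\gamma)$ and the concentration of the trace (Theorems 1 and 2). The second is a discrete form of the Bartlett decomposition of a Wishart matrix [8]. We add one row at a time and control the theta function of the resulting lattice through an inequality of Regev and Stephens-Davidowitz [9]. This gives an asymptotic formula down to slightly below $\pi^{-1}n^{3/2}\sqrt{\log n}$, where an arithmetic correction appears (Theorem 3).

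### Notation

We write $G[y]=y^\top Gy$. For an $m\times m$ matrix $G\succ0$, $\operatorname{Re}z>0$ and $a>0$, let
$$\theta_G(z)=\sum_{y\in\mathbb Z^m}e^{-zG[y]},\qquad \vartheta(a)=\sum_{j\in\mathbb Z}e^{-aj^2}\le1+\sqrt{\pi/a}.$$
The empty matrix has determinant and theta function equal to $1$. Fourier transforms are $\hat\nu(\omega)=\int e^{-i\omega x}d\nu(x)$, and $\operatorname{TV}$ denotes total variation. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $\asymp$ for equality up to such constants, and $x\ll y$ for $x/y\to0$.

## II. Problem formulation

For a positive integer $\gamma$, define
$$N_n(\gamma)=\#\{P\in\mathbb Z^{n\times n}:\ P=P^\top\succeq0,\ \operatorname{Tr}P\le\gamma\}.$$
The mesh of [1] with resolution $\epsilon$ and trace bound $\gamma$ has $N_n(\lfloor\gamma/\epsilon\rfloor)$ elements, so we take $\epsilon=1$. Set
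$$p=\frac{n+1}2,\qquad d=np,\qquad t=\frac d\gamma,\qquad \kappa=\frac{\pi^2p}{t^2}=\frac{2\pi^2\gamma^2}{n^2(n+1)}.$$
By the multivariate gamma integral [8], the corresponding set of real matrices has volume
$$V_n(\gamma)=\frac{Z_n\gamma^d}{d!},\qquad Z_n=\pi^{n(n-1)/4}\prod_{r=0}^{n-1}\Gamma(r/2+1),$$
in the coordinates $(P_{ij})_{i\le j}$.

A symmetric matrix with entries in $[-\frac12,\frac12]$ has norm at most $n/2$. Centering unit cubes at the mesh points and translating by $\pm\frac n2I$ therefore gives
$$V_n(\gamma-n^2)\le N_n(\gamma)\le V_n(\gamma+n^2)\qquad(\gamma\ge n^2).\tag{1}$$
We seek the behavior of $N_n(\gamma)$ where (1) does not determine it.

## III. Counting by columns

Let $\Phi(y)=\int_y^\infty x\log\vartheta(x)\,dx$. Note that $\Phi(0)<\infty$ and that $\Phi(y)\to0$ as $y\to\infty$.

**Proposition 1.** *Fix $0\le k<n$, $a>0$, and a diagonal $g_1\le\dots\le g_n$ with sum at most $\gamma$. Among mesh points with this diagonal, the number of possibilities for the first $n-k$ columns is at most*
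$$e^{a\gamma^2}\prod_{r=k}^{n-1}\vartheta(a(r+1))^r\le\exp\big(a\gamma^2+a^{-2}\Phi(ak)\big).$$

*Proof.* Perform symmetric Gaussian elimination. Let $s_j\ge0$ be the $j$-th pivot and $x_j\in\mathbb R^{n-j}$ the column below it. If $s_j=0$, then $x_j=0$. Otherwise, the step lowers the trace by $s_j+|x_j|^2/s_j$. The ordering gives $s_j\le g_j\le\gamma/(n-j+1)$, and hence
$$\sum_j(n-j+1)|x_j|^2\le\gamma^2.$$
Each possibility thus contributes at least $1$ to the sum of
$$\exp\Big(a\gamma^2-a\sum_{j\le n-k}(n-j+1)|x_j|^2\Big).$$
Given the earlier columns, $x_j$ is the subdiagonal part of column $j$ plus a known real vector. Summing over $x_{n-k},\dots,x_1$ in turn and using Lemma 3(ii) (in the Appendix) yields the first bound. The second holds because $r\log\vartheta(a(r+1))\le\int_r^{r+1}x\log\vartheta(ax)\,dx$. ∎

**Proposition 2.** *There is $C_0\ge1$ such that, for positive integers $k,q$ and $\gamma\ge C_0qk^{3/2}$,*
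$$N_k(\gamma)\ge\tfrac12(2q+1)^{k(k-1)/2}.$$

*Proof.* A symmetric $k\times k$ matrix whose upper triangular entries are independent, centered and bounded by $q$ has expected norm $O(q\sqrt k)$ [10, Sec. 4.4]. Thus at least half of the symmetric matrices with zero diagonal and entries in $\{-q,\dots,q\}$ have norm at most $Cq\sqrt k$. Add $\lceil Cq\sqrt k\rceil I$ to each. ∎

## IV. Counting by rows

The preceding bounds concern only $\log N_n(\gamma)$. To estimate the count itself, we build matrices one row at a time. Let $L=\log n$. We impose the following until Section V-D.

**Assumption 1.** *$n$ is sufficiently large, $\kappa\ge1.9L$, and $\gamma\le n^5$.*

It follows that $n^{-3}/2\le t\le C\sqrt{n/L}$. We fix
$$\delta=10^{-3},\quad\eta=L^{-1/8},\quad\Lambda=L^{5/4},\quad u=\pi^2/t,\quad v=0.6u,\quad\bar g=\gamma/n=p/t,$$
so that $u\bar g=\kappa$. All error terms are uniform in $\gamma$ and in the states defined below.

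### A. States, steps and paths

The initial *state* is the empty matrix. At a state $G\succ0$ of size $m<n$, put $r=n-1-m$ and $\ell=\eta(r+1)/t$. A *step* is a pair $(b,g)\in\mathbb Z^m\times\mathbb Z$ with $s:=g-G^{-1}[b]\ge0$. It leads to the state
$$G'=\begin{pmatrix}G&b\\b^\top&G^{-1}[b]+\tilde s\end{pmatrix},\qquad\tilde s=\max(s,\ell),$$
which satisfies
$$G'[(y,j)]=G[y+jG^{-1}b]+\tilde sj^2.\tag{2}$$
The step is *exact* if $s\ge\ell$. A *path* consists of $n$ steps. It is identified with the symmetric integer matrix $P$ whose successive lower triangular rows are the pairs $(b,g)$.

Each state exceeds the corresponding leading block of $P$ by a nonnegative diagonal matrix. By induction and Schur complements, every positive semidefinite integer matrix is therefore a path. Conversely, a path of exact steps is a positive definite matrix. Counting all paths and exact paths will give our upper and lower bounds.

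### B. Weights

For $x\ge0$ and a cutoff $l>0$, define
$$\psi(x)=\frac{x^{r/2}e^{-x}}{\Gamma(r/2+1)},\qquad\psi^-(x)=\psi(x)\mathbf 1_{x\ge l},\qquad\psi^+(x)=\frac{\max(x,l)^{r/2}e^{-x}}{\Gamma(r/2+1)},$$
and let all three vanish for $x<0$. Then $\psi^-\le\psi\le\psi^+$, and $\psi^+-\psi^-$ is supported and decreasing on $[0,l)$. For $l\le2\eta(r+1)$, Stirling's formula gives
$$\|\psi^+-\psi^-\|_\infty\le(C\eta)^{r/2},\qquad\|\psi^+-\psi^-\|_1\le\zeta_r,\qquad\operatorname{TV}(\psi^\pm)\le\frac C{\sqrt{r+1}}.\tag{3}$$
Here $\zeta_r=2\eta(r+1)(C\eta)^{r/2}$, so $\sum_r\zeta_r=O(\eta)$.

Taking $l=t\ell$, we give a step the weight
$$w=\frac{t^pe^{-tg}\,\tilde s^{r/2}}{\pi^{m/2}\Gamma(r/2+1)\sqrt{\det G}}=\frac{e^{-tG^{-1}[b]}}{(\pi/t)^{m/2}\sqrt{\det G}}\cdot t\psi^+(ts).\tag{4}$$
The weight of a path is the product of the weights of its steps. Each $\tilde s$ is a factor of $\det G$ in exactly $r$ later steps, so these factors cancel:
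$$\text{weight of }P=t^de^{-t\operatorname{Tr}P}/Z_n.\tag{5}$$

## V. Analysis of the count

### A. Bounds for every state

Sums involving $w$ run over all steps from the given state.

**Lemma 1.** *Every state $G$ of size $m<n$ satisfies the following.*

*(i) $\theta_G(v/2)=e^{o(n)}$, and $\theta_G(v/\lambda)\le\lambda^{n/5}$ for $1+\delta\le\lambda\le\Lambda$.*

*(ii) $\sum w\le\theta_G(v)\Psi_r$, where the numbers $\Psi_r\ge1$ do not depend on $G$ and $\prod_{r<n}\Psi_r=e^{o(n)}$.*

*(iii) If $y\in\mathbb Z^m$, $j\in\mathbb Z$, $a\in\mathbb R$ and $\lambda:=1+aj^2/t\ge\frac12$, then*
$$\sum w\,e^{-aG'[(y,j)]}\le e^{o(n)}\lambda^{-(n-1)/2}\,\theta_G(u/\lambda)\,e^{-aG[y]/\lambda}.$$

*Proof.* (i): By (2) and Lemma 3(ii), $\theta_{G'}(a)\le\theta_G(a)\vartheta(a\ell)$ for $a>0$. Iterating this and using the arithmetic–geometric mean inequality, we obtain for $0<\lambda\le\Lambda$
$$\theta_G(v/\lambda)\le\prod_{k=1}^n\Big(1+Ct\sqrt{\tfrac\lambda{\eta k}}\Big)\le\big(1+C\lambda^{1/2}L^{-7/16}\big)^n\le\big(1+C\lambda^{1/5}L^{-1/16}\big)^n.$$
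Both claims follow.

(ii): For fixed $b$, the Riemann sum $\sum_gt\psi^+(ts)$ is at most $\|\psi^+\|_1+t\operatorname{TV}(\psi^+)$. By (3), this is at most $\Psi_r:=1+\zeta_r+Ct/\sqrt{r+1}$. By Lemma 3(i), the other factor in (4) sums over $b$ to $\theta_G(u)\le\theta_G(v)$. Finally, $\sum_r(\Psi_r-1)=O(\eta+t\sqrt n)=o(n)$.

(iii): We split $G'[(y,j)]$ using (2). First,
$$t\psi^+(ts)e^{-aj^2\tilde s}\le e^{t\ell}\lambda^{-r/2}\,t\psi(\lambda t\tilde s).$$
On $x\ge0$, the function $\psi(\lambda\max(x,t\ell))$ is unimodal, is at most $1$, and has integral at most $t\ell+2$. Since $t\ell\le\eta n$, the sum over $g$ is at most $e^{o(n)}\lambda^{-r/2}$.

Next, completing the square gives
$$tG^{-1}[b]+aG[y+jG^{-1}b]=t\lambda\,G^{-1}\Big[b+\frac{aj}{t\lambda}Gy\Big]+\frac a\lambda G[y].$$
By Lemma 3(i) and (ii), the remaining sum over $b$, normalized as in (4), is at most $\lambda^{-m/2}\theta_G(u/\lambda)e^{-aG[y]/\lambda}$. Now use $m+r=n-1$. ∎

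### B. Upper bound on irregular paths

Call a step *regular* if

- **(R1)** $\theta_{G'}(v)\le(1+n^{-1.1})\,\theta_G(v)$;
- **(R2)** $|g/\bar g-1|\le0.01$;
- **(R3)** $uG'[z]\ge3L$ for every integer vector $z$ with $|z|^2\ge2$.

A state or path is regular if all its steps are. A regular state has $\theta_G(v)\le\exp(n^{-0.1})\le2$.

**Lemma 2.** *From any state, the steps violating (R1) have total weight at most $e^{-cn}$. From a regular state, the same bound holds for all irregular steps.*

*Proof.* Define
$$F_j=\theta_G(v)^{-1}\sum_{y\in\mathbb Z^m}e^{-vG'[(y,j)]},$$
so that $\theta_{G'}(v)/\theta_G(v)=1+2\sum_{j\ge1}F_j$. By (2) and Lemma 3,
$$F_j\le e^{-v\ell j^2},\qquad F_j^4\le F_{2j}.\tag{6}$$
Let $x_j=vj^2/t$, so that $px_j=0.6\kappa j^2$. Summing Lemma 1(iii) over $y$ gives
$$\sum wF_j\le e^{o(n)}(1+x_j)^{-(n-1)/2}\,\theta_G\big(v/(1+x_j)\big)^2.\tag{7}$$
We consider three ranges of $j\ge1$.

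If $x_j\le\delta$, choose $J=2^ij$ with $i\ge0$ and $\delta/4<x_J\le\delta$. By (6), $F_j>e^{-0.99px_j}$ implies $F_J>e^{-0.99px_J}$. By (7) and Lemma 1(i), $\sum wF_J\le e^{o(n)-0.999px_J}$. Markov's inequality now shows that $F_j\le e^{-0.99px_j}$ outside a set of weight $e^{-cn}$.

If $1+\delta<1+x_j\le\Lambda$, then (7) is at most $e^{o(n)}(1+x_j)^{1/2-n/10}$. Hence $F_j\le n^{-7}$ outside a set of weight $e^{-cn}$.

For the remaining $j$, we have $F_j\le e^{-\eta x_j}$ by (6). These terms sum to at most $e^{-\eta(\Lambda-1)/2}\vartheta(\eta v/(2t))\le n^{-6}$.

The first two ranges contain fewer than $n$ indices. Thus, outside a set of weight $e^{-cn}$,
$$F_1\le e^{-0.594\kappa}+n^{-6},\qquad\sum_{j\ge2}F_j\le n^{-4}.\tag{8}$$
Since $0.594\cdot1.9>1.12$, this implies (R1).

For (R2), apply Lemma 1(iii) with $y=0$, $j=1$ and $a=\pm\delta t$. Since $g\le G'[(0,1)]\le g+\ell$, we get
$$\sum we^{\mp\delta tg}\le e^{o(n)}(1\pm\delta)^{-p}.$$
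As $t\bar g=p$, Markov's inequality bounds both tails by $e^{o(n)-0.009\delta p}$.

For (R3), let $G$ be regular and write $z=(y,j)$, where we may assume $j\ge0$. The case $j=0$ is inherited from $G$. Whenever $F_j\le n^{-4}$, we have $e^{-vG'[z]}\le2n^{-4}$, which suffices. By (8), this covers $j\ge2$, and also $j=1$ if $\kappa\ge7L$.

There remains the case $j=1$, $y\ne0$ and $\kappa<7L$, in which $v=o(t)$. Regularity gives $uG[y]\ge1.8L$ for all $y\ne0$. Therefore
$$\sum_{y\ne0}e^{-\delta tG[y]/(1+\delta)}\le\theta_G(v)\,e^{-1.7\delta tL/u}.$$
A violating step has $\sum_{y\ne0}e^{-\delta tG'[(y,1)]}\ge e^{-3\delta tL/u}$. By Lemma 1(iii) with $a=\delta t$, such steps have weight at most
$$\exp\big(o(n)-0.999\delta p+1.3\delta tL/u\big).$$
This is at most $e^{-cn}$, because $tL/u=pL/\kappa\le p/1.9$. ∎

An unlikely step could still matter if it had unusually many continuations. The next result rules this out.

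**Proposition 3.** *The irregular paths have total weight at most $e^{-cn}$.*

*Proof.* Every step has $\theta_{G'}(v)\le\theta_G(v)\vartheta(v\ell)$, and
$$r\log\vartheta(v\ell)\le Ct\sqrt{n/\eta}=o(n).$$
Splitting the steps according to (R1), Lemmas 1(ii) and 2 give, for every state,
$$\sum w\,\theta_{G'}(v)^r\le\theta_G(v)^r\Big(\theta_G(v)\Psi_re^{n^{-0.1}}+e^{-cn+o(n)}\Big)\le\theta_G(v)^{r+1}\Psi_re^{2n^{-0.1}}.$$
By backward induction, the continuations of a state $G$ of size $m$ have total weight at most $e^{o(n)}\theta_G(v)^{n-m}$.

Now fix the position of the first irregular step. The regular initial segments before it have total weight at most $e^{o(n)}$, by Lemma 1(ii). The irregular step contributes $e^{-cn}$. Its continuations contribute at most $e^{o(n)}(\theta_G(v)\vartheta(v\ell))^r=e^{o(n)}$, since $G$ is regular. Summing over the $n$ positions proves the claim. ∎

### C. Steps with a prescribed diagonal entry

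Let $h(g)=t^pg^{p-1}e^{-tg}/\Gamma(p)$ for $g\ge0$. This is the gamma density with shape $p$ and mean $\bar g$.

**Proposition 4.** *Let $G$ be a regular state of size $m<n$, and let the integer $g$ satisfy (R2). The total weight of the steps $(b,g)$, and that of the exact steps $(b,g)$, are both*
$$h(g)\big(B+O(\varepsilon_r)\big),\qquad B=1+2\sum_{i\le m}e^{-\pi^2gG_{ii}/p},$$
*where $\varepsilon_r\ge n^{-1.05}$ depends only on $n$ and $r$, and $\sum_{r<n}\varepsilon_r=O(\eta)$.*

*Proof.* With $\ell$ held fixed, the ratio $w/h(g)$ does not depend on $t$. We evaluate it with $t$ replaced by $\tau=p/g$, so the cutoff becomes $l=\tau\ell\le2\eta(r+1)$.

For each $b\in\mathbb Z^m$, place the mass $e^{-\tau G^{-1}[b]}(\tau/\pi)^{m/2}(\det G)^{-1/2}$ at the point $\tau G^{-1}[b]$, and call the resulting measure $\nu$. By (4), the two weights divided by $h(g)$ are
$$(\psi^\pm*\nu)(p)/h_0,\qquad h_0=p^{p-1}e^{-p}/\Gamma(p)\asymp n^{-1/2}.$$
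Put $z_0=\pi^2g/p\in[0.99u,1.01u]$ and $z=z_0/(1+i\omega)$. Lemma 3(i) gives
$$\hat\nu(\omega)=(1+i\omega)^{-m/2}\theta_G(z),\qquad\hat\psi(\omega)\hat\nu(\omega)=(1+i\omega)^{-p}\theta_G(z).$$

For $|\omega|\le0.1$, we have $\operatorname{Re}z\ge0.95u$. By (R3), the vectors with $|y|^2\ge2$ contribute at most $e^{-0.35\cdot3L}\theta_G(v)$ to $\theta_G(z)$. Also $uG_{ii}\ge1.88L$, so
$$|e^{-zG_{ii}}-e^{-z_0G_{ii}}|\le C|\omega|\,uG_{ii}\,e^{-0.95uG_{ii}}\le C|\omega|n^{-1.7}.$$
Consequently, $\theta_G(z)=B+O(n^{-1.05}+|\omega|n^{-0.7})$, with $B\le2$.

For $0.1\le|\omega|\le T:=\sqrt{\Lambda-1}$, Lemma 1(i) gives $|\theta_G(z)|\le(1+\omega^2)^{n/5}$. Hence $|\hat\psi\hat\nu|\le(1+\omega^2)^{-n/20}$.

Now $\frac1{2\pi}\int(1+i\omega)^{-p}e^{i\omega p}d\omega=h_0$, and $\int|\omega|^k|1+i\omega|^{-p}d\omega=O(n^{-(k+1)/2})$ for $k=0,1$. Thus, for any cutoff $0\le\chi\le1$ that equals $1$ on $[-0.1,0.1]$ and vanishes outside $[-T,T]$,
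$$\frac1{2\pi}\int\chi\,\hat\psi\,\hat\nu\,e^{i\omega p}\,d\omega=h_0\big(B+O(n^{-1.05})\big).\tag{9}$$
It remains to remove the cutoff and replace $\psi$ by $\psi^\pm$.

*Case $r\ge L$.* We have $|\hat\nu|\le\nu(\mathbb R)\le2$. Both $\int_{|\omega|>T}|\hat\psi|=O(T^{-r/2})$ and $\|\psi^\pm-\psi\|_\infty\le(C\eta)^{r/2}$ are smaller than every fixed power of $1/n$. Fourier inversion and (9), with $\chi=\mathbf 1_{[-T,T]}$, prove the claim with $\varepsilon_r=n^{-1.05}$.

*Case $r<L$.* Here $m=n-o(n)$, so the same bounds on $\theta_G(z)$ give $\int_{-T}^T|\hat\nu|=O(h_0)$. Esseen's concentration inequality [11] states that
$$\sup_x\nu([x,x+1/T])\le\frac CT\int_{-T}^T|\hat\nu|.$$
Fix a smooth even function $0\le\chi_1\le1$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $K$ be the kernel with transform $\chi(\omega)=\chi_1(\omega/T)$. Then $\int K=1$ and $\int_{|y|\ge x}|K(y)|\,dy\le C(1+Tx)^{-2}$. Therefore
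$$|\psi^\pm-\psi^\pm*K|(x)\le C\int(1+T|x-y|)^{-2}\,|d\psi^\pm|(y).$$
Convolving with $\nu$ and applying Esseen's inequality shows that replacing $\psi^\pm$ by $\psi^\pm*K$ costs $O(h_0\operatorname{TV}(\psi^\pm)/T)$. By (3), $(\psi^\pm*K*\nu)(p)$ differs from (9) by $O(h_0\zeta_r)$. We may thus take
$$\varepsilon_r=n^{-1.05}+\zeta_r+\frac1{T\sqrt{r+1}}.$$

Combining the cases, $\sum_r\varepsilon_r=O(n^{-0.05}+\eta+\sqrt L/T)=O(\eta)$. ∎

### D. Main results

We now drop Assumption 1 and collect the results in three theorems.

**Theorem 1.** *For all integers $n\ge2$ and $\gamma\ge1$,*
$$\log N_n(\gamma)\asymp\begin{cases}\gamma\log n+\gamma^{4/3},&\gamma\le n^{3/2},\\ n^2\log(1+\gamma/n^{3/2}),&\gamma\ge n^{3/2}.\end{cases}$$

*Proof.* There are $\binom{n+\gamma}n$ diagonals, and each can be sorted by a fixed permutation. Note also that $N_n(\gamma)\ge2$ is nondecreasing in both arguments.

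Let $\gamma\le n^{3/2}$. The upper bound follows from $\binom{n+\gamma}n\le(n+1)^\gamma$ and Proposition 1 with $k=0$ and $a=\gamma^{-2/3}$. Proposition 2 with $q=1$ and $k=\lfloor(\gamma/C_0)^{2/3}\rfloor\le n$ gives $\log N_n(\gamma)\ge c\gamma^{4/3}$, bounded $\gamma$ being trivial. If $\gamma\le\sqrt n$, diagonal matrices also give $N_n(\gamma)\ge\binom n\gamma\ge n^{\gamma/2}$. If $\gamma>\sqrt n$, then $\gamma\log n=O(\gamma^{4/3})$.

Let $\gamma\ge n^{3/2}$. Use the first bound of Proposition 1 with $k=0$ and $a=n^2/\gamma^2$. We have
$$\log\vartheta(a(r+1))\le\log\Big(1+\frac{\sqrt\pi\,\gamma}{n^{3/2}}\Big)+\frac12\log\frac n{r+1}.$$
The upper bound follows, since $\sum_{r<n}r\log\frac n{r+1}=O(n^2)$ and $\binom{n+\gamma}n\le(e+e\gamma/n)^n$. For the lower bound, use Proposition 2 with $k=n$ and $q=\lfloor\gamma/(C_0n^{3/2})\rfloor$. If this $q$ is zero, use the previous case at $\lfloor n^{3/2}\rfloor$. ∎

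**Theorem 2.** *For each $\xi\in(0,1)$ there are $K_\xi,c_\xi>0$ with the following property. Let $n\to\infty$ with $\log^3n\ll\gamma\ll n^{3/2}$. Then, for large $n$, all but a fraction $\exp(-c_\xi\gamma^{4/3})$ of the mesh points have $\lceil K_\xi\gamma^{2/3}\rceil$ diagonal entries whose sum is at least $(1-\xi)\gamma$.*

*Proof.* Let $k=\lceil K_\xi\gamma^{2/3}\rceil=o(n)$ and $N'=N_k(\lfloor(1-\xi)\gamma\rfloor)$. Block diagonal matrices and Theorem 1 give
$$N_n(\gamma)\ge N'\,N_{n-k}(\lfloor\xi\gamma\rfloor)\ge N'\exp(4c_\xi\gamma^{4/3}),$$
for some $c_\xi$ independent of $K_\xi$.

After its diagonal is sorted, an exceptional point has at most $N'$ possibilities for its last $k\times k$ block. By Proposition 1 with $a=c_\xi\gamma^{-2/3}$, the number of exceptional points is at most
$$N'(n+1)^\gamma\exp\Big(\big(c_\xi+c_\xi^{-2}\Phi(c_\xi K_\xi)\big)\gamma^{4/3}\Big).$$
Choose $K_\xi$ so that $\Phi(c_\xi K_\xi)\le c_\xi^3$, and note that $\gamma\log(n+1)=o(\gamma^{4/3})$. ∎

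**Theorem 3.** *As $n\to\infty$, uniformly over integers $\gamma\ge1$ with $\kappa\ge1.9\log n$,*
$$N_n(\gamma)=\Big(1+O\big((\log n)^{-1/8}\big)\Big)\,V_n(\gamma)\,\frac t{1-e^{-t}}\,\exp\big(n^2e^{-\kappa}\big).\tag{10}$$

*Proof.* For $\gamma>n^5$, the claim follows from (1). We may therefore impose Assumption 1.

Let $M=Z_nt^{-d}e^d$. By Stirling's formula, $M=O(n)V_n(\gamma)$. For a diagonal $\mathbf g\in\mathbb Z_{\ge0}^n$ with sum $|\mathbf g|\le\gamma$, define
$$A(\mathbf g)=Me^{t(|\mathbf g|-\gamma)}\prod_ih(g_i),\qquad S(\mathbf g)=2\sum_{i<j}e^{-\pi^2g_ig_j/p}.$$
Call $\mathbf g$ *central* if $|g_i/\bar g-1|\le n^{-1/3}$ for all $i$. In that case $\pi^2g_ig_j/p=\kappa(1+O(n^{-1/3}))$, so
$$S(\mathbf g)=n^2e^{-\kappa}+O(n^{-0.2}).\tag{11}$$
If all $g_i$ satisfy (R2), each term of $S(\mathbf g)$ is at most $n^{-1.86}$, and so $S(\mathbf g)\le n^{0.14}$.

*Upper bound.* By (5), a path of trace at most $\gamma$ has weight at least $1/M$. By Proposition 3, at most $Me^{-cn}$ of these paths are irregular. Along any path we have $G_{ii}\ge g_i$. Applying Proposition 4 at each step and then (5), we find that at most $A(\mathbf g)e^{S(\mathbf g)+O(\eta)}$ regular paths have diagonal $\mathbf g$. By Lemma 4 (in the Appendix), the noncentral diagonals contribute at most $V_n(\gamma)\exp(n^{0.14}-cn^{1/3})$, which is negligible.

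*Lower bound.* Let $\mathbf g$ be central, so that $h(g_i)\ge\exp(-Cn^{1/3})$. By Lemma 2, discarding the irregular steps changes the weight in Proposition 4 by less than its error term. Along exact paths, $G_{ii}=g_i$. Since $B-1\le2n^{-0.86}$, the inequality $\log(1+x)\ge x-x^2$ for small $|x|$ shows that at least $A(\mathbf g)e^{S(\mathbf g)-O(\eta)}$ exact regular paths have diagonal $\mathbf g$. Each is a mesh point.

Summing both bounds over the central diagonals, using (11) and Lemma 4, proves (10). ∎

To interpret (10), let
$$\gamma^*=\frac n\pi\sqrt{(n+1)\log n},\qquad\tilde V_n(\gamma)=V_n(\gamma)\frac t{1-e^{-t}}.$$
The extra factor in $\tilde V_n$ accounts for the trace being an integer. Since $\kappa=2(\gamma/\gamma^*)^2\log n$, Theorem 3 applies whenever $\gamma\ge0.98\gamma^*$. In that range:

- $N_n(\gamma)\sim\tilde V_n(\gamma)$ if and only if $\kappa-2\log n\to+\infty$.
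- If $\kappa-2\log n\to x\in\mathbb R$, then $N_n(\gamma)/\tilde V_n(\gamma)\to\exp(e^{-x})$. If $\kappa-2\log n\to-\infty$, the ratio diverges.
- $N_n(\gamma)\sim V_n(\gamma)$ if and only if $\gamma\gg n^2$.

**Remark 1.** The quantizer $\Theta$ analyzed in [1] adds $nI$ after rounding, so its output can lie in the mesh only if $\gamma\ge n^2$. For large $n$, Theorem 3 therefore gives the size of every mesh on which $\Theta$ can be used. Since $\log V_n(\gamma)=d\log(\gamma/n^{3/2})+O(n^2)$, each such mesh has at least $n^{(1/4-o(1))n^2}$ points.

## VI. Numerical comparison

Table I divides the exact counts reported in [1, Table I] by the main term of (10). The factor $\exp(n^2e^{-\kappa})$ is indistinguishable from $1$ for these parameters, so the comparison tests only $\tilde V_n$. Theorem 3 gives no guarantee for such small $n$, but the agreement is within 3% for every reported $\gamma\ge20$.

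| | $\gamma=10$ | $\gamma=20$ | $\gamma=30$ | $\gamma=40$ |
|---|---|---|---|---|
| $n=2$ | 1.030 | 1.002 | 0.998 | 0.998 |
| $n=3$ | 1.085 | 1.000 | 0.995 | 0.996 |
| $n=4$ | 1.368 | 1.022 | – | – |

*Table I. Exact mesh size divided by the main term of (10).*

## VII. Conclusion and Future Work

We determined the order of the logarithm of the mesh size for all $n\ge2$ and $\gamma\ge1$, and showed that typical mesh points concentrate their trace when $\log^3n\ll\gamma\ll n^{3/2}$. For $\gamma\ge0.98\gamma^*$, we obtained an asymptotic formula that locates the point where the volume estimate breaks down.

The leading constant in the $4/3$ law remains open, as does an asymptotic formula for $\kappa<1.9\log n$. The row-by-row construction also suggests a way to sample the mesh without enumerating it, which we have not analyzed.

## Appendix

### A. Supplementary results

Parts (i) and (ii) of the next lemma are classical. Part (iii) and its proof are due to [9].

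**Lemma 3.** *Let $G\succ0$ be $m\times m$, let $a>0$, and put $\rho(x)=\sum_{y\in\mathbb Z^m}e^{-aG[y+x]}$. Then:*

*(i) $\theta_{G^{-1}}(z)=(\pi/z)^{m/2}\sqrt{\det G}\;\theta_G(\pi^2/z)$ for $\operatorname{Re}z>0$;*

*(ii) $\rho(x)\le\rho(0)$;*

*(iii) $(\rho(x)/\rho(0))^4\le\rho(2x)/\rho(0)$.*

*Proof.* Poisson summation gives (i). It also shows that $\rho$ has positive Fourier coefficients, which gives (ii).

For (iii), let $D(x)$ be the vector with entries $\sum_{y\in\sigma+2\mathbb Z^m}e^{-aG[y+x]/2}$, indexed by $\sigma\in\{0,1\}^m$. The parallelogram law and the substitution $(y,y')\mapsto(y+y',y-y')$ yield
$$\rho(x)\rho(x')=\langle D(x+x'),D(x-x')\rangle.$$
In particular, $|D(x)|^2=\rho(x)\rho(0)$. By Cauchy–Schwarz, $\rho(x)^4\le|D(2x)|^2|D(0)|^2=\rho(2x)\rho(0)^3$. ∎

**Lemma 4.** *Under Assumption 1, with $A$ as in the proof of Theorem 3,*
$$\sum_{|\mathbf g|\le\gamma}A(\mathbf g)=\big(1+O(n^{-0.1})\big)V_n(\gamma)\frac t{1-e^{-t}}.$$
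*The noncentral diagonals contribute at most $V_n(\gamma)\exp(-cn^{1/3})$ to this sum.*

*Proof.* We have $\hat h(\omega)=(1+i\omega/t)^{-p}$, so $|\hat h(\pi x)|=(1+\kappa x^2/p)^{-p/2}$. Poisson summation gives
$$f(\omega):=\sum_{g\in\mathbb Z_{\ge0}}h(g)e^{-i\omega g}=\sum_{k\in\mathbb Z}\hat h(\omega+2\pi k).$$
For $|\omega|\le\pi/2$,
$$|f-\hat h|\le2\sum_{k\ge1}(1+2.25\kappa k^2/p)^{-p/2}\le tn^{-2.1}.$$
Indeed, the sum is at most $n^{-2.13}$ because $\kappa\ge1.9L$, and it is exponentially small in $n$ if $t\le1$. Hence $f^n=\hat h^n+O(tn^{-1.1})$ on this interval, and $f(0)^n=1+o(1)$.

For $\pi/2\le|\omega|\le\pi$, we similarly have $|f|\le2\sum_{k\ge1}(1+\kappa k^2/(4p))^{-p/2}\le\frac12$. Also $|\hat h|\le\frac12$ for all $|\omega|\ge\pi/2$, and $\int|\hat h|=O(t)$. Fourier inversion now gives, uniformly in integers $k\ge0$,
$$\sum_{|\mathbf g|=k}\prod_ih(g_i)=\frac{t^dk^{d-1}e^{-tk}}{\Gamma(d)}+O(tn^{-1.1}).$$
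Multiply by $Me^{t(k-\gamma)}$ and sum over $k\le\gamma$. Since $M=O(n)V_n(\gamma)$, the error is as claimed. The main term is
$$V_n(\gamma)\,t\sum_{j=0}^{\gamma}(1-jt/d)^{d-1}=\big(1+O(1/n)\big)\frac{V_n(\gamma)\,t}{1-e^{-t}}.$$
To see this equality, note that every summand is at most $e^{-jt(1-1/d)}$, and that those with $jt\le\sqrt n$ are at least $(1-O(1/n))e^{-jt}$.

Finally, the gamma tail bound and the unimodality of $h$ give
$$\sum_{|g/\bar g-1|>n^{-1/3}}h(g)\le e^{-cn^{1/3}}.$$
A union bound over the coordinates bounds the noncentral contribution by $Mnf(0)^{n-1}e^{-cn^{1/3}}$, which proves the second claim. ∎
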